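\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{setting}[lemma]{Setting}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\operatorname{rk}}

\title{Layerwise equivariant ReLU networks can suffer from\\
the curse of dimensionality for semilinear heat equations\\
with any non-affine Lipschitz nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

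\begin{document}
\maketitle

\begin{abstract}
Hutzenthaler, Jentzen, Kruse, and Nguyen showed that solutions of semilinear heat equations with a Lipschitz nonlinearity inherit ReLU network approximations of polynomial size from their initial values, in $L^2$ of any probability measure with polynomially bounded moments. Their networks contain frozen Brownian samples and so ignore the symmetries of the initial value. We prove that in general this cannot be repaired. For every non-affine Lipschitz nonlinearity and every $\delta\in(0,1)$ we construct exponentially large groups $G_d$ of coordinate permutations, invariant trigonometric initial values of polynomial size, and finitely supported measures for which networks with $G_d$-equivariant hidden layers need $|G_d|^{1-\delta}$ neurons to reach a certain inverse polynomial accuracy. The bound is unconditional, allows any depth and any weights, and is nearly attained by averaging over the group. For trigonometric initial values, equivariant networks of polynomial size always achieve uniform approximation on the unit cube if and only if the nonlinearity is affine. The obstruction needs ties between coordinates: for measures without ties on cubes of polynomial side length, such as Lebesgue measure on the unit cube, solutions do inherit equivariant approximations of polynomial size.
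\end{abstract}

\tableofcontents

\section{Introduction}

Hutzenthaler et al.~\cite{HJKN} proved that deep neural networks (DNNs) with ReLU activation overcome the curse of dimensionality for the partial differential equation (PDE)
\begin{equation}\label{pde}
\tfrac{\partial}{\partial t}u=\tfrac12\Delta u+f(u)\quad\text{on }(0,T]\times\R^d,\qquad u(0,\cdot)=g,
\end{equation}
with a Lipschitz continuous nonlinearity $f$. If $g$ has DNN approximations of size polynomial in $d$ and in the reciprocal accuracy, then so does $u(T,\cdot)$. The error is measured in $L^2([0,1]^d)$ in \cite[Theorem~1.1]{HJKN}. In the main result \cite[Theorem~4.1]{HJKN} it is measured in $L^2(\nu_d)$, where $\nu_d$ is any probability measure with polynomially bounded moments. Later articles cover other diffusions \cite{CHW}, other activations and $L^p$-errors \cite{AJKKP}, space-time errors \cite{AJKP}, gradient-dependent nonlinearities \cite{NN}, and residual networks \cite{MS}.

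If $g$ is invariant under a group $G$ of coordinate permutations, then so is $u(T,\cdot)$. It is then natural to build the symmetry into every layer of the network; see, e.g., \cite{GLPW} for PDE solvers of this kind. The networks of \cite{HJKN} do not have this form. They arise from one realization of a multilevel Picard (MLP) approximation \cite{HJKNW}, and fixing the Brownian samples destroys the symmetry. This article asks whether the results of \cite{HJKN} can be improved so that equivariant networks for $g$ lead to equivariant networks for $u(T,\cdot)$. The answer is yes for \cite[Theorem~1.1]{HJKN}. For \cite[Theorem~4.1]{HJKN} it is no, for every non-affine $f$.

We write $\cR(\Phi)$ for the function computed by a DNN $\Phi$, $\cP(\Phi)$ for its number of parameters, and $\cN(\Phi)\le\cP(\Phi)$ for its number of hidden neurons. We call $\Phi$ \emph{$G$-equivariant} if $\cR(\Phi)$ is $G$-invariant and applying an element of $G$ to the input changes each hidden layer by a linear map; see Setting~\ref{set:dnn}. A real-valued trigonometric polynomial $\sum_{\xi\in\Xi}c_\xi e^{\mathrm i\langle\xi,x\rangle}$ with $\Xi\subseteq\R^d$ has \emph{size at most $M$} if
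\[
|\Xi|\le M,\qquad \sum_{\xi\in\Xi}|c_\xi|\le M,\qquad\max_{\xi\in\Xi}\|\xi\|\le M .
\]
Such functions are particularly simple initial values. If they are invariant, equivariant networks with one hidden layer approximate them at polynomial cost (Lemma~\ref{lem:trig}).

\begin{theorem}\label{thm:intro}
Let $T\in(0,\infty)$, $\delta\in(0,1)$, and let $f\colon\R\to\R$ be Lipschitz continuous and not affine. Then there is $\kappa\in[1,\infty)$ such that for every integer $d\ge\kappa$ there are a group $G_d\le S_d$ with $|G_d|\ge2^{d/\kappa}$, a $G_d$-invariant trigonometric polynomial $g_d$ of size at most $d^\kappa$, and a $G_d$-invariant, finitely supported probability measure $\nu_d$ on $[0,\kappa\sqrt{\ln d}]^d$ for which the solution $u_d$ of \eqref{pde} with initial value $g_d$ has the following properties.
\begin{enumerate}[(i)]
\item For every $\eps\in(0,1]$ some DNN $\Phi$ with $\cP(\Phi)\le(d/\eps)^\kappa$ satisfies
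\begin{equation}\label{err}
\|u_d(T,\cdot)-\cR(\Phi)\|_{L^2(\nu_d)}\le\eps .
\end{equation}
\item For every $\eps\in(0,1]$ some $G_d$-equivariant DNN $\Phi$ with $\cN(\Phi)\le|G_d|\,(d/\eps)^\kappa$ satisfies \eqref{err}.
\item Every $G_d$-equivariant DNN $\Phi$ which satisfies \eqref{err} with $\eps=d^{-\kappa}$ has
\[
\cN(\Phi)\ge|G_d|^{1-\delta}.
\]
\end{enumerate}
\end{theorem}

Item (i) is an application of \cite{HJKN}, and item (ii) follows from it by averaging over the group. The new part is item (iii), which is Theorem~\ref{thm:lower} below. It shows that for these groups brute-force averaging is nearly optimal. Three further results describe the range of this phenomenon.
\begin{itemize}
\item The groups in Theorem~\ref{thm:intro} are designed for the purpose and depend on $\delta$. Theorem~\ref{thm:graph} treats the symmetry of graph neural networks, that is, $S_n$ acting on $n\times n$ matrices, with one additional fixed coordinate. For each non-affine Lipschitz $f$ it gives an example which requires width $2^{\Omega(n)}$ at inverse polynomial accuracy, however deep the network is.
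\item For invariant trigonometric initial values and the uniform norm on $[0,1]^d$, equivariant networks of polynomial size always suffice if and only if $f$ is affine (Corollary~\ref{cor:cube}).
\item The measures $\nu_d$ have to be singular on part of their mass. If a measure on a cube of polynomial side length gives no mass to the hyperplanes $\{x_i=x_j\}$, then equivariant approximability passes from $g$ to $u(T,\cdot)$ at polynomial cost, for every $G\le S_d$ (Theorem~\ref{thm:upper}).
\end{itemize}
In all our examples the amplitudes and frequencies of the initial values grow polynomially in $d$, as the hypotheses of \cite{HJKN} allow.

It is known that symmetric computation can be expensive. The basic examples are due to Cai, F\"urer, and Immerman \cite{CFI}. They lead to lower bounds for symmetric circuits \cite{AD}, including exponential ones \cite{DW}, and the hard inputs in Theorem~\ref{thm:graph} are a form of their construction. Rossman \cite{Ros} studied formulas with symmetry groups $\F^m$. The closest precursor of this article is Eickmeyer and Grohe \cite{EG}. They showed that a random choice of representatives reveals the parity hidden in the examples of \cite{CFI}, and that this randomness cannot be removed within counting logic. We use their idea, with the diffusion making the random choice. For limitations of equivariant networks see \cite{MFSL,ZB,BK,CQTHT}, and for the relation of such bounds to bounds for unconstrained networks see \cite{Cost}. Our contribution is thus not the existence of hard invariant functions. It is that \emph{every} non-affine Lipschitz equation \eqref{pde} creates them, in any prescribed time, from initial values which the linear equation keeps easy, and that the loss can be almost the full order of the group. The proof also does not require that the group permutes the neurons. We know of no earlier result of this kind for PDEs.

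The lower bound has an analytic and an algebraic part. Section~\ref{sec:pde} contains the analytic part. A rapid oscillation of amplitude $a$ dies out at once, but it shifts the mean of the solution by a multiple of a number $F(a)$. A similar transfer from high to low frequencies underlies norm inflation; see, e.g., \cite{BP}. If $f$ is not affine, then $F$ has a non-negligible correlation with parity on a suitable arithmetic progression. Section~\ref{sec:dnn} contains the algebraic part. On a suitable discrete cube of inputs, every neuron of a small equivariant network is a polynomial of low degree and hence is uncorrelated with parity. Section~\ref{sec:main} combines the two parts and also proves the upper bounds.

\section{An averaging result for semilinear heat equations}\label{sec:pde}

\subsection{Setting}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $|\beta|$ for the number of nonzero entries of $\beta\in\F^r$. Where convenient, $\F$ is identified with $\{0,1\}\subseteq\R$.

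\begin{setting}\label{set:pde}
Let $T,L\in(0,\infty)$, let $f\colon\R\to\R$ be $L$-Lipschitz, and let $(\varphi_t)_{t\ge0}$ be the flow of $v'=f(v)$. Let $(P_tq)(x)=\E[q(x+\sqrt t\,Z)]$, where $Z$ is a standard normal vector. For a continuous function $g\colon\R^d\to\R$ of at most polynomial growth, the solution with initial value $g$ is the unique continuous function $u$ on $[0,T]\times\R^d$ of at most polynomial growth with
\begin{equation}\label{mild}
u(t)=P_tg+\int_0^tP_{t-s}f(u(s))\,ds,\qquad t\in[0,T].
\end{equation}
For $c,a\in\R$ let
\[
F_c(a)=\int_0^\infty\frac1{2\pi}\int_0^{2\pi}\big[f(c+ae^{-t}\cos\vartheta)-f(c)\big]\,d\vartheta\,dt .
\]
\end{setting}

Existence and uniqueness follow by Picard iteration; cf.\ \cite[Theorem~4.1(i)]{HJKN}, where time is reversed. The solution is bounded if $g$ is, and it inherits the periods and permutation symmetries of $g$. The function $F_c$ is even and $L$-Lipschitz, and $F_c(0)=0$. For $a\ge b$ we have $\varphi_T(a)-\varphi_T(b)\ge e^{-LT}(a-b)$.

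\subsection{Estimates for rapidly oscillating initial values}

\begin{lemma}[Stability]\label{lem:stab}
Assume Setting~\ref{set:pde} and let $u,\tilde u$ be the solutions with bounded continuous initial values $g,\tilde g$. Then $|u(T)-\tilde u(T)|\le e^{LT}P_T|g-\tilde g|$ pointwise.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Fix $x$ and put $y(t)=(P_{T-t}|u(t)-\tilde u(t)|)(x)$. By \eqref{mild} we have $y(t)\le y(0)+L\int_0^ty(s)\,ds$. Gronwall's inequality gives the claim.
\end{proof}

\begin{lemma}[Averaging]\label{lem:avg}
Assume Setting~\ref{set:pde} and let $c\in\R$. There is a constant $C$, depending only on $f,L,c,T$, with the following property. Let $m,K\in\N$, $M\ge1$, and $\lambda=K^4/2$. Let $p\colon\R^m\to\R$ be a trigonometric polynomial of size at most $M$ with frequencies in $\Z^m$, and let $\mu$ be the mean of $F_c\circ p$ over $[0,2\pi]^m$. Then the solution $u$ with initial value
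\[
g(x_0,\theta)=c+\cos(K^2x_0)\,p(K\theta),\qquad(x_0,\theta)\in\R\times\R^m,
\]
satisfies
\[
\big\|u(T)-\varphi_T(c+\mu/\lambda)\big\|_\infty\le\frac{C\sqrt m\,M^3}{K\lambda}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
The constant $C$ may change from line to line. All functions below have period $2\pi/K$ in each space variable, and a bar denotes the mean over a period cell.

For a continuous periodic $q$ the gradient of $P_tq$ has norm at most $t^{-1/2}\|q\|_\infty$. The function $P_tq$ attains its mean $\bar q$, and by periodicity it does so within distance $\pi\sqrt{m+1}/K$ of any given point. Hence
\begin{equation}\label{osc}
\|P_tq-\bar q\|_\infty\le\frac{\pi\sqrt{m+1}}{K\sqrt t}\,\|q\|_\infty .
\end{equation}
Put $w(t)=P_t(g-c)$ and $w_0(t)=e^{-\lambda t}(g-c)$. Since $w(t)=e^{-\lambda t}\cos(K^2x_0)(P_{K^2t}p)(K\theta)$, we have $\bar w(t)=0$ and
\begin{equation}\label{w}
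\max\{\|w(t)\|_\infty,\|w_0(t)\|_\infty\}\le Me^{-\lambda t},\qquad\|w(t)-w_0(t)\|_\infty\le M^3K^2te^{-\lambda t}.
\end{equation}

\emph{Step 1: the deviation from the mean.} Let $v(t)=\varphi_t(c)$ and $q(t)=f(u(t))-f(v(t))$. By \eqref{mild},
\begin{equation}\label{duh}
u(t)-v(t)-w(t)=\int_0^tP_{t-s}q(s)\,ds .
\end{equation}
We have $\|q\|_\infty\le L\|u-v-w\|_\infty+L\|w\|_\infty$. So \eqref{w} and Gronwall's inequality give $\|u(t)-v(t)-w(t)\|_\infty\le CM/\lambda$, and therefore
\begin{equation}\label{apriori}
\|q(t)\|_\infty\le CM(e^{-\lambda t}+\lambda^{-1}),\qquad|\bar u(t)-c|\le C(t+M/\lambda).
\end{equation}
Let $\varrho=u-\bar u-w$. Subtracting the mean in \eqref{duh} shows that $\varrho(t)=\int_0^t(P_{t-s}q(s)-\bar q(s))\,ds$. Splitting the integral at $t/2$ gives $\int_0^t(t-s)^{-1/2}e^{-\lambda s}\,ds\le3/(\lambda\sqrt t)$. With \eqref{osc} and \eqref{apriori} we obtain
\begin{equation}\label{rho}
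\|\varrho(t)\|_\infty\le\frac{C\sqrt m\,M}{K\lambda\sqrt t},\qquad t\in(0,T].
\end{equation}

\emph{Step 2: the source term for the mean.} Taking means in \eqref{mild} yields
\begin{equation}\label{mean}
\bar u(t)=c+\int_0^t\big[f(\bar u(s))+S(s)\big]\,ds,\qquad\text{where }S=\overline{f(u)}-f(\bar u).
\end{equation}
Let $S_0=\overline{f(c+w_0)}-f(c)$. Then $|S_0(t)|\le LMe^{-\lambda t}$, and $\int_0^\infty S_0(t)\,dt=\mu/\lambda$ by the definition of $F_c$. The expression $|f(\bar u+w_0)-f(\bar u)-f(c+w_0)+f(c)|$ is bounded both by $2L|\bar u-c|$ and by $2L|w_0|$, hence by their geometric mean. Consequently
\[
|S(t)-S_0(t)|\le L\|\varrho(t)\|_\infty+L\|w(t)-w_0(t)\|_\infty+C\big[(t+M/\lambda)Me^{-\lambda t}\big]^{1/2}.
\]
By \eqref{rho} and \eqref{w}, the integrals of the three terms over $[0,T]$ are at most $C\sqrt mM/(K\lambda)$, $CM^3K^2\lambda^{-2}$, and $CM\lambda^{-3/2}$. Thus, with $E=\sqrt mM^3/(K\lambda)$,
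\[
\int_0^T|S(t)-S_0(t)|\,dt\le CE .
\]

\emph{Step 3: comparison with the flow.} Let $y(t)=|\bar u(t)-\varphi_t(c+\mu/\lambda)|$. By \eqref{mean} and Step~2,
\[
y(t)\le CE+LM\lambda^{-1}e^{-\lambda t}+L\int_0^ty(s)\,ds .
\]
Gronwall's inequality gives $y(T)\le CE+CM\lambda^{-2}\le CE$. Finally, $u(T)-\bar u(T)=w(T)+\varrho(T)$. Here $\|w(T)\|_\infty\le Me^{-\lambda T}\le CM\lambda^{-2}\le CE$, and $\|\varrho(T)\|_\infty\le CE$ by \eqref{rho}.
\end{proof}

\subsection{A lower bound for differences of high order}

The next lemma is the only place where we use that $f$ is not affine. Averaging a central difference over its step size is a device from the theory of Jackson--Stechkin inequalities; cf.\ \cite{FKS}.

\begin{lemma}[Correlation with parity]\label{lem:diff}
Assume Setting~\ref{set:pde} and assume that $f$ is not affine. Then there are $c\in\R$ and $\gamma>0$ such that for every even $r\in\N$ there are $a,b\in\R$ with $|a|+|b|\le r^2/\gamma$ and
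\[
\bigg|2^{-r}\sum_{j=0}^r(-1)^j\binom rjF_c(a+bj)\bigg|\ge\frac\gamma r .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
For $a>0$ the substitution $\rho=ae^{-t}$ gives
\[
F_c(a)=\int_0^a\bigg[\frac1{2\pi}\int_0^{2\pi}f(c+\rho\cos\vartheta)\,d\vartheta-f(c)\bigg]\frac{d\rho}\rho .
\]
Suppose that $F_c=0$ for all $c$. Then the continuous function $(x_1,x_2)\mapsto f(x_1)$ has the mean value property on all circles. It is therefore harmonic, so $f$ is affine, a contradiction. Hence we can fix $c\in\R$ and $a_0>0$ such that $F=F_c$ satisfies $F(a_0)\ne0$.

Write $r=2k$ and $\omega_j=2^{-r}\binom r{k+j}$ for $|j|\le k$. These weights sum to $1$, and $\omega_0\ge1/(r+1)$. Put
\[
D(a,b)=\sum_{|j|\le k}(-1)^j\omega_jF(a+bj),\qquad\Lambda=\frac{2La_0^2(r+1)}{|F(a_0)|},\qquad H_j(a)=\frac1\Lambda\int_0^\Lambda F(a+bj)\,db .
\]
Then
\begin{equation}\label{stek}
\frac1\Lambda\int_0^\Lambda D(a,b)\,db=\omega_0F(a)+\sum_{j\neq0}(-1)^j\omega_jH_j(a).
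\end{equation}
For $j\ne0$ the derivative $H_j'(a)=(F(a+j\Lambda)-F(a))/(j\Lambda)$ is $(2L/\Lambda)$-Lipschitz. Hence $|H_j(a_0)-2H_j(0)+H_j(-a_0)|\le2La_0^2/\Lambda$. The same second difference of $F$ equals $2F(a_0)$. Taking this second difference in \eqref{stek} gives
\[
4\max_{a\in\{0,\pm a_0\},\ b\in[0,\Lambda]}|D(a,b)|\ge\frac{2|F(a_0)|}{r+1}-\frac{2La_0^2}\Lambda=\frac{|F(a_0)|}{r+1}.
\]
Choose a maximizing pair $(a,b)$ and replace $a$ by $a-kb$. The new pair satisfies $|a|+|b|\le a_0+(k+1)\Lambda$. Both claims now hold for a sufficiently small $\gamma$ which does not depend on $r$.
\end{proof}

\subsection{Initial values whose solutions detect a parity}

\begin{setting}\label{set:poly}
Let $Y$ and $\Theta$ be nonempty finite sets on which a group $G$ acts. Let $d=1+|Y|+|\Theta|$, write the points of $\R^d$ as $(x_0,y,\theta)\in\R\times\R^Y\times\R^\Theta$, and let $G$ fix the coordinate $x_0$. Let $D\in\N$ and let $r\in[d]$ be even.

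Let $Q(z,\tau)$ be a $G$-invariant real polynomial in the variables $z_\alpha$, $\alpha\in Y$, and $\tau_{ij}$, $i,j\in\Theta$, $i\ne j$. Assume that $Q$ has degree at most $D$ and that the moduli of its coefficients sum to at most $d^D$.

Let $\zeta\colon\R\to\{0,1\}$ be the indicator function of $\{\sin>0\}$, and let $\boldsymbol\tau(\theta)=(\zeta(\theta_i-\theta_j))_{i\ne j}$. We say that $z\in\{0,1\}^Y$ has type $\iota\in\{0,1\}$ if, for $\theta$ uniform on $[0,2\pi]^\Theta$, the random variable $Q(z,\boldsymbol\tau(\theta))$ has the law of $|\beta|$, where $\beta$ is uniform on $\{\beta\in\F^r\colon|\beta|\equiv\iota\bmod2\}$.
\end{setting}

\begin{proposition}\label{prop:transfer}
Assume Settings~\ref{set:pde} and~\ref{set:poly} and assume that $f$ is not affine. Then there are $\kappa\ge1$, depending only on $f,L,T,D$, a number $R\in[1,\kappa\sqrt{\ln d}]$, a sign $\mathfrak s\in\{-1,1\}$, and a $G$-invariant trigonometric polynomial $g$ of size at most $d^\kappa$ such that the solution $u$ with initial value $g$ satisfies
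\[
\mathfrak s\,\big[u(T,(0,Rz,0))-u(T,(0,Rz',0))\big]\ge d^{-\kappa}
\]
for all $z$ of type $0$ and all $z'$ of type $1$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
All implicit constants depend only on $f,L,T,D$. We choose the parameters $N$, then $K$, and then $N'$ and $R$.

Take $c,\gamma,a,b$ from Lemma~\ref{lem:diff} and put
\[
\mu_\iota=2^{1-r}\sum_{j\equiv\iota\bmod2}\binom rjF_c(a+bj),\qquad\iota\in\{0,1\}.
\]
There is a sign $\mathfrak s$ with $\mathfrak s(\mu_0-\mu_1)\ge2\gamma/r$.

Let $\zeta_N$ be the $N$-th Fej\'er mean of $\zeta$. It takes values in $[0,1]$, has integer frequencies, and has size at most $2N$. The Fej\'er kernel is at most $\pi^2/(Nt^2)$ for $0<|t|\le\pi$. Therefore
\begin{equation}\label{fejer}
|\zeta_N(t)-\zeta(t)|\le\min\Big\{1,\frac\pi{N\operatorname{dist}(t,\pi\Z)}\Big\},\qquad\frac1{2\pi}\int_0^{2\pi}|\zeta_N-\zeta|\,dt\le\frac3{\sqrt N}.
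\end{equation}
For $z\in[0,1]^Y$ put
\[
p(z,\theta)=a+b\,Q\big(z,(\zeta_N(\theta_i-\theta_j))_{i\ne j}\big),
\]
and let $\mu(z)$ be the mean of $F_c(p(z,\cdot))$. If the factors of a product of numbers in $[0,1]$ are changed within $[0,1]$, the product changes by at most the sum of the changes. So \eqref{fejer} gives $|\mu(z)-\mu_\iota|\le3L|b|Dd^D/\sqrt N$ for $z$ of type $\iota$. Choose $N=d^{O(1)}$ such that this is at most $\gamma/(2r)$. For $z$ of type $0$, $z'$ of type $1$, and any $\lambda>0$ we then have
\begin{equation}\label{gap}
\mathfrak s\big[\varphi_T(c+\mu(z)/\lambda)-\varphi_T(c+\mu(z')/\lambda)\big]\ge\eta,\qquad\text{where }\eta=\frac{e^{-LT}\gamma}{r\lambda}.
\end{equation}

The polynomial $Q$ has $d^{O(1)}$ monomials of degree at most $D$. Hence all $p(z,\cdot)$ are trigonometric polynomials with integer frequencies and size at most some $M=d^{O(1)}$. Let $u^z$ be the solution with the initial value
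\[
g^z(x_0,y,\theta)=c+\cos(K^2x_0)\,p(z,K\theta),
\]
which does not depend on $y$, and let $\lambda=K^4/2$. The error bound of Lemma~\ref{lem:avg}, divided by $\eta$, is $O(r\sqrt dM^3/K)$. So we can choose $K=d^{O(1)}$ such that
\begin{equation}\label{frozen}
\|u^z(T)-\varphi_T(c+\mu(z)/\lambda)\|_\infty\le\eta/8\qquad\text{for all }z\in\{0,1\}^Y .
\end{equation}
This fixes $\eta$, and $\eta\ge d^{-O(1)}$.

It remains to read $z$ from the coordinates $y$. For $N'\in\N$ and $R\ge1$ let $\psi(t)=\zeta_{N'}(\pi t/R-\pi/2)$ and
\[
g(x_0,y,\theta)=c+\cos(K^2x_0)\,p\big((\psi(y_\alpha))_{\alpha\in Y},K\theta\big).
\]
This function is $G$-invariant because $Q$ is. By \eqref{fejer} we have $|\psi(t)-j|\le4/N'$ whenever $j\in\{0,1\}$ and $|t-Rj|\le R/4$. Moreover, $|g-g^z|\le|b|Dd^D\sum_\alpha|\psi(y_\alpha)-z_\alpha|$. Lemma~\ref{lem:stab} and the Gaussian tail bound give, for $z\in\{0,1\}^Y$,
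\[
|(u-u^z)(T,(0,Rz,0))|\le e^{LT}|b|Dd^{D+1}\Big(\frac4{N'}+2e^{-R^2/(32T)}\Big).
\]
This is at most $\eta/8$ for suitable $N'=d^{O(1)}$ and $R=O(\sqrt{\ln d})$. With these choices $g$ is a trigonometric polynomial of size $d^{O(1)}$. By \eqref{gap} and \eqref{frozen}, the left side of the asserted inequality is at least $\eta/2\ge d^{-O(1)}$.
\end{proof}

\section{Equivariant deep neural networks}\label{sec:dnn}

\subsection{A framework for equivariant networks}

\begin{setting}[Equivariant networks]\label{set:dnn}
A DNN on $\R^d$ is a tuple $\Phi=((W_\ell,B_\ell))_{\ell=1}^{H+1}$ with $H\in\N$, $W_\ell\in\R^{k_\ell\times k_{\ell-1}}$, $B_\ell\in\R^{k_\ell}$, $k_0=d$, and $k_{H+1}=1$. Let $h_0(x)=x$ and
\[
h_\ell(x)=(W_\ell h_{\ell-1}(x)+B_\ell)^+,\qquad\ell\in[H],
\]
with the positive part taken componentwise. The components of $h_1,\dots,h_H$ are the hidden neurons, and $\max_{\ell\in[H]}k_\ell$ is the width. Let
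\[
\cR(\Phi)=W_{H+1}h_H+B_{H+1},\qquad\cP(\Phi)=\sum_{\ell=1}^{H+1}k_\ell(k_{\ell-1}+1),\qquad\cN(\Phi)=\sum_{\ell=1}^Hk_\ell .
\]
For a group $G\le S_d$ of coordinate permutations, $\Phi$ is $G$-equivariant if $\cR(\Phi)$ is $G$-invariant and if for all $\ell\in[H]$, $\pi\in G$ there is a matrix $\rho_\ell(\pi)$ such that $h_\ell(\pi x)=\rho_\ell(\pi)h_\ell(x)$ for all $x\in\R^d$.
\end{setting}

In the usual weight-sharing architectures the $\rho_\ell(\pi)$ are permutation matrices. Our lower bounds allow arbitrary matrices. Our constructions produce permutation matrices whenever the equivariant networks they start from have them.

\subsection{Two elementary constructions}

\begin{lemma}[Group averaging]\label{lem:group}
Assume Setting~\ref{set:dnn}, let $G\le S_d$, and let $\Phi$ be a DNN. Then $x\mapsto|G|^{-1}\sum_{\pi\in G}(\cR(\Phi))(\pi x)$ is computed by a $G$-equivariant DNN with $|G|\,\cN(\Phi)$ hidden neurons.
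\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Take $(h_\ell(\pi x))_{\pi\in G}$ as the $\ell$-th hidden layer. Applying an element of $G$ to $x$ permutes its blocks.
\end{proof}

\begin{lemma}[Trigonometric polynomials]\label{lem:trig}
Assume Setting~\ref{set:dnn}, let $G\le S_d$, $M\ge1$, $\eps\in(0,1]$, and let $g$ be a $G$-invariant trigonometric polynomial of size at most $M$. Then there is a $G$-equivariant DNN $\Phi$ with one hidden layer such that $\cN(\Phi)\le9M\eps^{-2}$ and, for all $x\in\R^d$,
\[
|(\cR(\Phi))(x)|\le M,\qquad|g(x)-(\cR(\Phi))(x)|\le2\eps M^2(1+\|x\|).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trig}]
We may assume that $g\neq0$ and that all coefficients $c_\xi$, $\xi\in\Xi$, are nonzero. Uniqueness of the coefficients gives $\pi\Xi=\Xi$ and $c_{\pi\xi}=c_\xi$ for $\pi\in G$. Let $n=\lceil1/\eps\rceil$. Let $E$ be the piecewise linear interpolant of $t\mapsto e^{\mathrm it}$ at the nodes $j/n$, $|j|\le n^2$, continued by constants outside $[-n,n]$. Then $|E|\le1$ and $|E(t)-e^{\mathrm it}|\le2\eps(1+|t|)$. So the invariant function $\operatorname{Re}\sum_\xi c_\xi E(\langle\xi,x\rangle)$ satisfies both estimates. It is an affine function of the at most $M(2n^2+1)\le9M\eps^{-2}$ neurons $(\langle\xi,x\rangle-j/n)^+$, and $G$ permutes these neurons.
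\end{proof}

\subsection{A degree bound for equivariant networks}

Let $V$ be a finite set, let $\F^V$ act on $\R^d$ by coordinate permutations, and let $\Phi$ be equivariant for this action. The components of $h_\ell$ span an invariant space $E_\ell$ of functions on $\R^d$, of dimension at most $k_\ell$. The group acts on $E_\ell$ by commuting involutions. Hence $E_\ell$ has a basis of functions $\psi$ each of which satisfies
\begin{equation}\label{char}
\psi(\sigma x)=(-1)^{\xi\cdot\sigma}\psi(x)\qquad\text{for all }\sigma\in\F^V,\ x\in\R^d
\end{equation}
with some $\xi\in\F^V$. Let $X_\ell(\Phi)$ be the set of those $\xi$ for which \eqref{char} has a nonzero solution in $E_\ell$, and let $X(\Phi)=\bigcup_{\ell\in[H]}X_\ell(\Phi)$. Then
\begin{equation}\label{count}
|X_\ell(\Phi)|\le k_\ell,\qquad|X(\Phi)|\le\cN(\Phi).
\end{equation}
We call $I\subseteq[r]$ \emph{balanced} if $r/4\le|I|\le3r/4$, and we write $\one_I\in\F^r$ for its indicator vector. The next lemma says that a network cannot reach the full parity without passing through a balanced partial parity. Width lower bounds in proof complexity follow a similar pattern \cite{BW}.

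\begin{lemma}[Degree bound]\label{lem:degree}
In the situation above let $r>4$ and $\A\in\F^{r\times V}$. Let $x^\beta\in\R^d$, $\beta\in\F^r$, be points such that each coordinate of $x^\beta$ depends on at most one entry of $\beta$ and such that $\sigma x^\beta=x^{\beta+\A\sigma}$ for all $\sigma$ and $\beta$. Assume that $\A^\top\one_I\notin X(\Phi)$ for every balanced $I\subseteq[r]$. Then
\[
\sum_{\beta\in\F^r}(-1)^{|\beta|}(\cR(\Phi))(x^\beta)=0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
We evaluate all functions at $x^\beta$, regard them as functions of $\beta$, and expand them in the Walsh basis $\chi_I(\beta)=(-1)^{\one_I\cdot\beta}$, $I\subseteq[r]$. Put $\chi=\chi_{[r]}$. Call a function \emph{low} if its expansion involves only sets with $|I|<r/4$.

A function $\psi$ with \eqref{char} satisfies $\psi(x^{\beta+\A\sigma})=(-1)^{\xi\cdot\sigma}\psi(x^\beta)$. So its coefficient at $I$ vanishes unless $\A^\top\one_I=\xi$. By the assumption, the expansion of a hidden neuron therefore contains no balanced set. Equivalently, every hidden neuron has the form $p_0+\chi p_1$ with low $p_0,p_1$.

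We show by induction over the layers that all neurons are low. The input coordinates are low because $r>4$. Let $a^+$ be a hidden neuron, where $a$ is an affine function of the preceding layer and hence low. Then $|a|=2a^+-a$ can also be written as $p_0+\chi p_1$ with low $p_0,p_1$. Squaring gives
\[
a^2-p_0^2-p_1^2=2\chi p_0p_1 .
\]
The left side involves only sets with $|I|<r/2$, and the right side only sets with $|I|>r/2$. Thus $p_0p_1=0$. At every point where $p_1\ne0$ we therefore have $\chi p_1=|a|$, so $\chi p_1\ge0$ everywhere. The mean of $\chi p_1$ is zero because $p_1$ is low. Hence $p_1=0$, and $a^+=(a+p_0)/2$ is low.

It follows that $\cR(\Phi)$ is low, and in particular it is orthogonal to $\chi$.
\end{proof}

\subsection{The structure of MLP approximations}

This subsection extracts from \cite{HJKN} what the upper bounds need.

\begin{setting}\label{set:data}
Assume Settings~\ref{set:pde} and~\ref{set:dnn}. Let $\kappa\ge1$, $d\in\N$, $g\in C(\R^d,\R)$, and let $\mathfrak g_\delta$, $\delta\in(0,1]$, be DNNs such that $\cP(\mathfrak g_\delta)\le\kappa d^\kappa\delta^{-\kappa}$ and, for all $x\in\R^d$,
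\[
|(\cR(\mathfrak g_\delta))(x)|\le\kappa d^\kappa(1+\|x\|)^\kappa,\qquad|g(x)-(\cR(\mathfrak g_\delta))(x)|\le\delta\kappa d^\kappa(1+\|x\|)^\kappa .
\]
Let $u$ be the solution with initial value $g$, and let $\mathcal K=[-\kappa d^\kappa,\kappa d^\kappa]^d$.
\end{setting}

\begin{lemma}\label{lem:mlp}
Assume Setting~\ref{set:data}. There is $\eta$, depending only on $f,L,T,\kappa$, such that for every $\eps\in(0,1]$ there are $\delta\in(0,1)$, $J\in\N$, a random DNN $\Lambda$ on $\R^J$, and random vectors $w_1,\dots,w_J\in\R^d$ with the following properties.
\begin{enumerate}[(i)]
\item The numbers $1/\delta$, $J$, and $\cP(\Lambda)$ are at most $\eta d^\eta\eps^{-\eta}$.
\item For every $\pi\in S_d$ the tuples $(\Lambda,\pi w_1,\dots,\pi w_J)$ and $(\Lambda,w_1,\dots,w_J)$ have the same law.
\item For every $x\in\mathcal K$ the random variable
\[
U(x)=(\cR(\Lambda))\Big(\big((\cR(\mathfrak g_\delta))(x+w_j)\big)_{j\in[J]}\Big)
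\]
satisfies $\E[|U(x)-u(T,x)|^2]\le\eps^2/4$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mlp}]
Constants in this proof depend only on $f,L,T,\kappa$. By \cite[Corollary~3.13]{HJKN}, for $\delta\in(0,1)$ there is an $L$-Lipschitz function $\tilde f$ with $|f(v)-\tilde f(v)|\le\delta(1+v^2)$ which is computed by a DNN with one hidden layer of $O(\delta^{-2})$ neurons. Let $\tilde g=\cR(\mathfrak g_\delta)$ and $N\in\N$. In forward time the MLP approximations are given by $U_{-1}=U_0=0$ and
\begin{align*}
U_n(t,x)={}&\frac1{N^n}\sum_{i=1}^{N^n}\tilde g(x+\sqrt t\,Z_i)\\
&+\sum_{l=0}^{n-1}\frac t{N^{n-l}}\sum_{i=1}^{N^{n-l}}\big[\tilde f(U_l^{l,i})-\one_{\{l\ge1\}}\tilde f(\hat U_{l-1}^{l,i})\big]\big(t-t\mathfrak u_{l,i},\,x+\sqrt{t\mathfrak u_{l,i}}\,Z_{l,i}\big).
\end{align*}
Here the $Z$'s are standard normal vectors, the $\mathfrak u$'s are uniform on $[0,1]$, the fields $U_l^{l,i}$ and $\hat U_{l-1}^{l,i}$ are copies of $U_l$ and $U_{l-1}$, and all these objects are independent.

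Put $B=\kappa d^\kappa+|f(0)|+1$ and $a_N=(\sqrt e\,(1+2LT)/\sqrt N)^N$. Then \cite[Corollary~2.4]{HJKN}, with $p=\kappa$, $q=2$, and $M=N$, bounds $(\E[|U_N(T,x)-u(T,x)|^2])^{1/2}$ by
\[
\big(e^{LT}(T+1)\big)^3(B^2+1)(\delta\kappa d^\kappa+a_N)\Big(1+\|x\|+\big(\E[\|\sqrt TZ\|^{2\kappa}]\big)^{1/(2\kappa)}\Big)^{2\kappa}.
\]
On $\mathcal K$ this is at most $Cd^C(\delta+a_N)$ for some $C\ge1$. Let $\delta=\eps/(4Cd^C)$ and let $N$ be minimal with $a_N\le\delta$. Then $N\ge2$ and $a_{N-1}>\delta$. Since $\sup_{n\ge2}(5n)^na_{n-1}^3<\infty$, it follows that $(5N)^N=O(\delta^{-3})$.

The number $c_n$ of evaluations of $\tilde f$ and $\tilde g$ in $U_n$ satisfies $c_{-1}=c_0=0$ and
\[
c_n\le N^n+\sum_{l=0}^{n-1}N^{n-l}(2+c_l+c_{l-1}),
\]
so $c_n\le(5N)^n$ by induction. Unrolling the recursion shows that $U_N(T,x)$ is obtained from $J\le(5N)^N$ values $\tilde g(x+w_j)$ by linear combinations and at most $(5N)^N$ applications of $\tilde f$. The coefficients depend only on the uniform variables. Intermediate values can be carried through a layer by $v=v^+-(-v)^+$. Hence this computation is performed by a DNN $\Lambda$ of size polynomial in $1/\delta$ which depends only on the uniform variables. This proves (i) and (iii).

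Each $w_j$ is a linear combination of the normal vectors with scalar coefficients which depend only on the uniform variables. Applying $\pi$ to all normal vectors does not change the joint law, which proves (ii).
\end{proof}

\section{Equivariant network approximations for PDEs}\label{sec:main}

\subsection{Polynomial upper bounds for measures without ties}

Item (i) of the next theorem is contained in \cite[Theorem~4.1]{HJKN}. For item (ii) we attach the components of the Brownian samples to the ranks of the coordinates instead of their indices. Sorting is a standard way to enforce symmetry; see \cite{Puny,DLS}. The point here is that it leaves the law of the MLP approximation at each input unchanged.

\begin{theorem}\label{thm:upper}
Assume Setting~\ref{set:data}. There is $\eta$, depending only on $f,L,T,\kappa$, such that the following holds for every probability measure $\nu$ on $\mathcal K$ and every $\eps\in(0,1]$.
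\begin{enumerate}[(i)]
\item There is a DNN $\Phi$ with $\cP(\Phi)\le\eta d^\eta\eps^{-\eta}$ and $\|u(T,\cdot)-\cR(\Phi)\|_{L^2(\nu)}\le\eps$.
\item If $G\le S_d$, if all $\mathfrak g_\delta$ are $G$-equivariant, and if $\nu(\{x\colon x_i=x_j\})=0$ for all $i\ne j$, then $\Phi$ can be chosen $G$-equivariant.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the objects of Lemma~\ref{lem:mlp}. By Fubini's theorem some realization of $U$ has $L^2(\nu)$-error at most $\eps/2$. It is computed by $J$ parallel shifted copies of $\mathfrak g_\delta$ followed by $\Lambda$. This proves (i).

For (ii) consider $x$ with distinct coordinates and let $\rk_i(x)=1+|\{k\colon x_k<x_i\}|$. Define $\tilde U(x)$ like $U(x)$, but with each $w_j$ replaced by $(w_{j,\rk_i(x)})_{i\in[d]}$. For fixed $x$ this applies one deterministic permutation to all $w_j$. So $\tilde U(x)$ and $U(x)$ have the same law. By Fubini's theorem we can fix a realization of $(\Lambda,w_1,\dots,w_J)$ with $\|\tilde U-u(T,\cdot)\|_{L^2(\nu)}\le\eps/2$.

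Let $\omega_j\colon[1,d]\to\R$ be the piecewise linear interpolant of $k\mapsto w_{j,k}$. For $n\in\N$ and $x\in\R^d$ put
\[
\rk_i^n(x)=1+\sum_{k\ne i}\big[(n(x_i-x_k))^+-(n(x_i-x_k)-1)^+\big]\in[1,d]
\]
and $y_j^n(x)=(x_i+\omega_j(\rk_i^n(x)))_{i\in[d]}$. Then $y_j^n(\pi x)=\pi y_j^n(x)$ for all $\pi\in S_d$.

We now build a DNN $\Phi_n$. Its first hidden layer consists of the neurons $(\pm x_i)^+$ and the neurons which occur in the $\rk_i^n$. Its second hidden layer consists of $(\pm x_i)^+$ and $(\rk_i^n(x)-k)^+$ for $i,k\in[d]$. Both layers are permuted by $S_d$, and each $y_j^n$ is an affine function of the second layer. Next, $J$ parallel copies of $\mathfrak g_\delta$ are applied to $y_1^n,\dots,y_J^n$. Under $G$ their hidden layers transform by block diagonal matrices, and their outputs are invariant. Finally $\Lambda$ is applied to these outputs, so all remaining neurons are invariant. Hence $\Phi_n$ is $G$-equivariant. The number $\cP(\Phi_n)$ does not depend on $n$ and is polynomial in $d$, $J$, $\cP(\mathfrak g_\delta)$, and $\cP(\Lambda)$.

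If $x$ has distinct coordinates, then $(\cR(\Phi_n))(x)=\tilde U(x)$ for all large $n$. The functions $\cR(\Phi_n)$ are uniformly bounded on $\mathcal K$, because the $y_j^n$ are. By dominated convergence, $\Phi_n$ has error at most $\eps$ for large $n$.
\end{proof}

\subsection{A lower bound in terms of the order of the group}

We need a family of sets with a standard expansion property. We say that $I$ \emph{splits} $J$ if $J$ meets both $I$ and its complement.

\begin{lemma}\label{lem:split}
Let $\delta\in(0,1)$, $D_0=\lceil20/\delta\rceil$, and $r\in\N$. There are sets $J_1,\dots,J_r\subseteq[r]$ such that each element of $[r]$ lies in at most $D_0$ of them and each balanced $I\subseteq[r]$ splits at least $(1-\delta/2)r$ of them.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\pi_1,\dots,\pi_{D_0}$ be independent uniform permutations of $[r]$, and let $J_j=\{\pi_1(j),\dots,\pi_{D_0}(j)\}$. Fix $I,I'\subseteq[r]$ with $|I|\ge r/4$ and $|I'|\ge\delta r/4$. The probability that $J_j\cap I=\emptyset$ for all $j\in I'$ is at most $(3/4)^{D_0|I'|}\le(3/4)^{5r}$. There are at most $4^r$ such pairs, and $4(3/4)^5<1$. So for some outcome every $I$ with $|I|\ge r/4$ misses fewer than $\delta r/4$ of the sets. Apply this to a balanced set and to its complement.
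\end{proof}

\begin{theorem}\label{thm:lower}
Assume Settings~\ref{set:pde} and~\ref{set:dnn}, assume that $f$ is not affine, and let $\delta\in(0,1)$. Then there is $\kappa\ge1$ such that for every integer $d\ge\kappa$ there are an abelian group $G\le S_d$ with $|G|\ge2^{d/\kappa}$, a $G$-invariant trigonometric polynomial $g$ of size at most $d^\kappa$, and a $G$-invariant, finitely supported probability measure $\nu$ on $[0,\kappa\sqrt{\ln d}]^d$ with the following property. If $u$ is the solution with initial value $g$, then every $G$-equivariant DNN $\Phi$ with $\cN(\Phi)<|G|^{1-\delta}$ satisfies
\[
\|u(T,\cdot)-\cR(\Phi)\|_{L^1(\nu)}>d^{-\kappa}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D_0=\lceil20/\delta\rceil$, $q=\lceil6/\delta\rceil$, $D=qD_0+3$, and $C_0=2q+3+2^D$. Let $r$ be the largest even integer with $C_0r\le d$. We assume that $d$ is so large that $r\ge6$.

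\emph{Step 1: the group.} Take $J_1,\dots,J_r$ from Lemma~\ref{lem:split} and let $V=[r]\times\{0,\dots,q\}$. For $v=(j,i)$ with $i\ge1$ put $J_v=J_j$. For $v=(j,0)$ put $J_v=\{j,j+1\}$, where $r+1$ is read as $1$. For $e\in[r]$ let $V_e=\{v\in V\colon e\in J_v\}$, so that $|V_e|\le D-1$. Define
\[
G=\F^V,\qquad\Theta=V\times\F,\qquad Y_0=\{(e,\omega)\colon e\in[r],\ \omega\in\F^{V_e}\}.
\]
An element $\sigma\in G$ acts by $(v,i)\mapsto(v,i+\sigma_v)$ on $\Theta$ and by $(e,\omega)\mapsto(e,\omega+\sigma|_{V_e})$ on $Y_0$. We have $1+|\Theta|+|Y_0|\le C_0r\le d$. Add fixed points to $Y_0$ to obtain a set $Y$ with $1+|Y|+|\Theta|=d$. The action on $\Theta$ is faithful. So $G$ is a subgroup of $S_d$ of order $2^{(q+1)r}\ge2^{d/C_0}$.

The polynomial
\[
Q(z,\tau)=\sum_{(e,\omega)\in Y_0}z_{(e,\omega)}\prod_{v\in V_e}\tau_{(v,\omega_v),(v,\omega_v+1)}
\]
is $G$-invariant and satisfies the bounds of Setting~\ref{set:poly}. Let $g$, $R$, and $\kappa_0$ be the initial value and the constants given by Proposition~\ref{prop:transfer}.

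\emph{Step 2: the measure.} Let $\A\in\F^{r\times V}$ be a random matrix with independent columns. For $v=(j,0)$ the column is $\one_{J_v}$. Every other column is uniform among the vectors of even weight supported in $J_v$. The deterministic columns span the space of all vectors of even weight, so this space is always the range of $\A$. For $\beta\in\F^r$ define $z^{\A,\beta}\in\{0,1\}^Y$ by
\[
z^{\A,\beta}_{(e,\omega)}=\beta_e+\sum_{v\in V_e}\A_{ev}\omega_v\pmod 2
\]
on $Y_0$ and by $0$ on $Y\setminus Y_0$. Put $x^{\A,\beta}=(0,Rz^{\A,\beta},0)$. Since $\A_{ev}=0$ for $v\notin V_e$, we have
\begin{equation}\label{action}
\sigma x^{\A,\beta}=x^{\A,\beta+\A\sigma},\qquad\sigma\in G .
\end{equation}
Let $\nu$ be the law of $x^{\A,\beta}$, where $\beta$ is uniform and independent of $\A$. By \eqref{action} this measure is $G$-invariant.

\emph{Step 3: the solution is correlated with the parity of $\beta$.} Fix $\A$ and $\beta$, and let $\theta$ be uniform on $[0,2\pi]^\Theta$. Almost surely, for each $v$ there is exactly one $\sigma_v\in\F$ with $\sin(\theta_{(v,\sigma_v)}-\theta_{(v,\sigma_v+1)})>0$. The vector $\sigma$ is uniform on $G$, and
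\[
Q(z^{\A,\beta},\boldsymbol\tau(\theta))=\sum_{e\in[r]}z^{\A,\beta}_{(e,\sigma|_{V_e})}=|\beta+\A\sigma| .
\]
The vector $\A\sigma$ is uniform among the vectors of even weight. So $z^{\A,\beta}$ has type $|\beta|\bmod2$. Proposition~\ref{prop:transfer} now gives, for every value of $\A$,
\begin{equation}\label{corr}
\bigg|2^{-r}\sum_\beta(-1)^{|\beta|}u(T,x^{\A,\beta})\bigg|\ge\tfrac12d^{-\kappa_0}.
\end{equation}

\emph{Step 4: a small equivariant network is not.} Let $\Phi$ be $G$-equivariant with $\cN(\Phi)<|G|^{1-\delta}$, and let $I$ be balanced. If $I$ splits $J_j$, then $\one_I$ defines a nonzero linear functional on the vectors of even weight supported in $J_j$. Hence at least $(1-\delta/2)qr$ entries of $\A^\top\one_I$ are independent uniform bits. By \eqref{count} and a union bound, the probability that $\A^\top\one_I\in X(\Phi)$ for some balanced $I$ is at most
\[
2^r\cdot2^{(1-\delta)(q+1)r}\cdot2^{-(1-\delta/2)qr}\le2^{2r-\delta qr/2}\le2^{-r}\le\tfrac12 .
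\]
For all other values of $\A$, Lemma~\ref{lem:degree} applies by \eqref{action}. Together with \eqref{corr} it yields
\[
2^{-r}\sum_\beta\big|u(T,x^{\A,\beta})-(\cR(\Phi))(x^{\A,\beta})\big|\ge\tfrac12d^{-\kappa_0}.
\]
Averaging over $\A$ shows that the $L^1(\nu)$-error is at least $d^{-\kappa_0}/4$. All claims follow for a sufficiently large $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Take $G_d$, $g_d$, $\nu_d$ from Theorem~\ref{thm:lower}. Item (iii) holds because the $L^2$-norm dominates the $L^1$-norm. By Lemma~\ref{lem:trig} the functions $g_d$ satisfy Setting~\ref{set:data} with a constant independent of $d$. So Theorem~\ref{thm:upper}(i) gives item (i) after $\kappa$ is enlarged. Since $u_d(T,\cdot)$ and $\nu_d$ are invariant, averaging a network over $G_d$ does not increase its error. Lemma~\ref{lem:group} therefore gives item (ii).
\end{proof}

\subsection{A lower bound for the symmetric group acting on matrices}

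In this subsection $S_n$ acts on $\R\times\R^{n\times n}$ by fixing the first coordinate and permuting rows and columns simultaneously. We use the following consequence of \cite{Bol}. There is $h>0$ such that for all large even $k$ there is a simple $3$-regular graph on $[k]$ in which every set $S$ of at most $k/2$ vertices is joined to its complement by at least $h|S|$ edges.

\begin{theorem}\label{thm:graph}
Assume Settings~\ref{set:pde} and~\ref{set:dnn} and assume that $f$ is not affine. Then there is $\kappa\ge1$ such that for every integer $n\ge\kappa$ there are an $S_n$-invariant trigonometric polynomial $g$ on $\R\times\R^{n\times n}$ of size at most $n^\kappa$ and points $x,x'\in[0,\kappa\sqrt{\ln n}]^{1+n^2}$ with the following properties.
\begin{enumerate}[(i)]
\item The solution $u$ with initial value $g$ satisfies $|u(T,x)-u(T,x')|\ge n^{-\kappa}$.
\item Every $S_n$-equivariant DNN $\Phi$ of width less than $2^{n/\kappa}$, and of any depth, satisfies $(\cR(\Phi))(x)=(\cR(\Phi))(x')$.
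\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Let $n$ be large and let $k$ be the largest multiple of $4$ with $4k\le n$. Take a graph on $[k]$ as above. It is connected, and we identify its edge set with $[r]$, where $r=3k/2$ is even.

\emph{Step 1: the inputs.} Identify $4k$ elements of $[n]$ with the pairs $(v,a)\in[k]\times\F^2$, and call the sets $\{v\}\times\F^2$ blocks. The group $\Gamma=(\F^2)^k$ acts by translations within the blocks and is thus a subgroup of $S_n$. At each vertex $v$ assign the three nonzero vectors of $\F^2$ to the three incident edges $e$, and denote them by $\alpha_{v,e}$. Define a linear map $\A\colon\Gamma\to\F^r$ by
\[
(\A\sigma)_e=\alpha_{v,e}\cdot\sigma_v+\alpha_{v',e}\cdot\sigma_{v'},\qquad e=\{v,v'\}.
\]
The component of $\A^\top\one_I$ at $v$ is the sum of the $\alpha_{v,e}$ over the edges $e\in I$ at $v$. It vanishes exactly if $I$ contains none or all of the edges at $v$. By connectedness the kernel of $\A^\top$ is $\{0,\one_{[r]}\}$. So the range of $\A$ consists of all vectors of even weight.

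Let $Y$ index the off-diagonal entries and let $\Theta=[n]$ index the diagonal entries. For $\beta\in\F^r$ define $z^\beta\in\{0,1\}^Y$ as follows. Entries between distinct elements of one block are $1$. For each edge $e=\{v,v'\}$ with $v<v'$ put
\[
z^\beta_{(v,a),(v',a')}=\beta_e+\alpha_{v,e}\cdot a+\alpha_{v',e}\cdot a'\pmod2 .
\]
All other entries are $0$. Then $\sigma z^\beta=z^{\beta+\A\sigma}$ for $\sigma\in\Gamma$. Moreover, $z^\beta_{ij}=z^\beta_{ji}=1$ holds exactly if $i$ and $j$ lie in one block.

\emph{Step 2: the initial value.} In a tournament on four vertices one can select a vertex by a rule which commutes with relabelling. Select the vertex of out-degree $3$ if there is one, and otherwise the vertex of out-degree $0$ if there is one. In the remaining case the out-degrees are $1,1,2,2$, and we select the tail of the arc between the two vertices of out-degree $2$. Let $\mathcal T$ be the set of tournaments on $[4]$ in which $1$ is selected. For tuples $\mathbf i=(i_1,\dots,i_4)$ of distinct elements of $[n]$ put
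\[
B_{\mathbf i}=\prod_{\substack{l,m\in[4]\\ l\ne m}}z_{i_li_m}\ \sum_{\mathfrak t\in\mathcal T}\ \prod_{(l,m)\in\mathfrak t}\tau_{i_li_m},\qquad Q=\frac1{36}\sum_{\mathbf i,\mathbf j\text{ disjoint}}B_{\mathbf i}B_{\mathbf j}\,z_{i_1j_1}.
\]
The polynomial $Q$ is $S_n$-invariant and satisfies Setting~\ref{set:poly} with $d=1+n^2$ and $D=37$.

For uniform $\theta$ the array $\boldsymbol\tau(\theta)$ is almost surely a tournament on $[n]$. Let $(v,\sigma_v)$ be the element selected in block $v$. The $\theta_i$ are independent and identically distributed, so $\sigma$ is uniform on $\Gamma$. At $(z^\beta,\boldsymbol\tau(\theta))$ we have $B_{\mathbf i}=1$ if $\mathbf i$ lists a block with its selected element first, and $B_{\mathbf i}=0$ otherwise. Each block has six such lists. Hence
\[
Q(z^\beta,\boldsymbol\tau(\theta))=\sum_{v\ne v'}z^\beta_{(v,\sigma_v),(v',\sigma_{v'})}=|\beta+\A\sigma|,
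\]
and $z^\beta$ has type $|\beta|\bmod2$. Take $g$ and $R$ from Proposition~\ref{prop:transfer} and put $x^\beta=(0,Rz^\beta,0)$. Item (i) holds for $x=x^{(0,0,\dots,0)}$ and $x'=x^{(1,0,\dots,0)}$.

\emph{Step 3: balanced sets of edges.} Let $I$ be balanced, and let $w$ be the number of vertices at which $\A^\top\one_I$ does not vanish. The other vertices form two sets: the set $U_1$ of vertices with all their edges in $I$, and the set $U_0$ of vertices with no edge in $I$. Counting endpoints of edges gives $3(|U_1|+w)\ge2|I|\ge3k/4$, and the same bound holds for $U_0$. No edge joins $U_0$ and $U_1$. Expansion, applied to the smaller of these two sets, gives $3w\ge h(k/4-w)$. Thus $w\ge h'k$ with $h'=h/(12+4h)$.

\emph{Step 4: the width.} Let $\Phi$ be $S_n$-equivariant, and define the sets $X_\ell(\Phi)$ with respect to $\Gamma$. Each $C=(C_v)_{v\in[k]}\in\mathrm{GL}_2(\F)^k$ defines an element $(v,a)\mapsto(v,C_va)$ of $S_n$ which fixes the points outside the blocks. If $\psi\in E_\ell$ satisfies \eqref{char} with $\xi$, then $\psi\circ C\in E_\ell$ satisfies \eqref{char} with $(C_v^\top\xi_v)_{v\in[k]}$. The group $\mathrm{GL}_2(\F)$ is transitive on the three nonzero vectors. So if $X_\ell(\Phi)$ contains an element with $w$ nonzero components, then $k_\ell\ge|X_\ell(\Phi)|\ge3^w$.

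Now let $\Phi$ have width less than $3^{h'k}$. By Step~3 no balanced $I$ satisfies $\A^\top\one_I\in X(\Phi)$. Lemma~\ref{lem:degree} gives $\sum_\beta(-1)^{|\beta|}(\cR(\Phi))(x^\beta)=0$. By $\Gamma$-invariance, $(\cR(\Phi))(x^\beta)$ depends only on the parity of $|\beta|$. Hence the two values are equal, which proves (ii) for a sufficiently large $\kappa$.
\end{proof}

\subsection{Uniform approximations on the unit cube}

\begin{corollary}\label{cor:cube}
Assume Settings~\ref{set:pde} and~\ref{set:dnn}. In both items $u$ denotes the solution with initial value $g$.
\begin{enumerate}[(i)]
\item If $f$ is affine, then there is $\eta$ such that for all $d\in\N$, $G\le S_d$, $M\ge1$, $\eps\in(0,1]$, and all $G$-invariant trigonometric polynomials $g$ of size at most $M$, some $G$-equivariant DNN $\Phi$ with one hidden layer satisfies
\[
\cP(\Phi)\le\eta(dM/\eps)^\eta,\qquad\sup_{[0,1]^d}|u(T,\cdot)-\cR(\Phi)|\le\eps .
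\]
\item If $f$ is not affine, then there is $\eta\ge2$ such that for every integer $d\ge\eta$ there are $G\le S_d$ and a $G$-invariant trigonometric polynomial $g$ of size at most $d^\eta$ for which every $G$-equivariant DNN $\Phi$ with $\sup_{[0,1]^d}|u(T,\cdot)-\cR(\Phi)|\le d^{-\eta}$ satisfies
\[
\cN(\Phi)\ge2^{d/(\eta\ln d)}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
If $f(v)=av+b$, then $u(T)=e^{aT}P_Tg+b\int_0^Te^{as}\,ds$. This is an invariant trigonometric polynomial of size $O(M)$, so (i) follows from Lemma~\ref{lem:trig}.

For (ii) take $\kappa$ from Theorem~\ref{thm:lower} with $\delta=1/2$. For large $d$ put $m=\lceil\kappa^2\ln d\rceil$ and $d'=\lfloor d/m\rfloor$. Let $G,g',u',\nu'$ be the objects which that theorem provides in dimension $d'$. Write $x\in\R^d$ as $(x^{(1)},\dots,x^{(m)},x^*)$ with $x^{(j)}\in\R^{d'}$. Let $G$ act on all $x^{(j)}$ simultaneously and fix $x^*$. The map
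\[
\Pi x=m^{-1/2}(x^{(1)}+\dots+x^{(m)})
\]
satisfies $\Pi\Pi^\top=\mathrm{Id}$, and both $\Pi$ and $\Pi^\top$ commute with $G$. Hence $g=g'\circ\Pi$ is an invariant trigonometric polynomial of size at most $d^\kappa$. Since $\Pi Z$ is standard normal, the corresponding solution is $u(t,x)=u'(t,\Pi x)$.

The map $\Pi^\top$ sends $[0,\sqrt m]^{d'}$, which contains the support of $\nu'$, into $[0,1]^d$. Let $\Phi$ be $G$-equivariant with uniform error at most $d^{-\kappa}$ on $[0,1]^d$. Composing its first layer with $\Pi^\top$ gives a $G$-equivariant DNN on $\R^{d'}$ with the same number of hidden neurons. Its $L^1(\nu')$-distance from $u'(T,\cdot)$ is at most $(d')^{-\kappa}$. Theorem~\ref{thm:lower} therefore gives $\cN(\Phi)\ge|G|^{1/2}\ge2^{d'/(2\kappa)}$, and (ii) follows.
\end{proof}

\end{document}
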